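# Phantom and Real Factors in Causal Clustering with Random Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal clustering algorithms posit a latent common cause when the tetrad differences among some indicators are close to zero. Their guarantees concern differences that are exactly zero, and these guarantees allow nonlinear relations among the latents. We show that linearity matters once the differences are merely small. All our models have independent Gaussian edge coefficients.

We first study quadratic latent networks of width of order $N$ and depth about $\frac12\log_2N$, with standard normal coefficients and pure linear measurement. With high probability their indicators fit a 1-factor model to within $N^{-2/5}$, with loadings of ordinary size. Yet no variable has an effect above $N^{-1/9}$ on two indicators.

We then treat linear acyclic models with mean-zero coefficients. With high probability, four well-correlated indicators with small tetrad differences are nearly screened off by an actual variable that substantially affects two of them. The bounds are polynomial in the depth and do not depend on the number of latents. With arbitrary latents and linear measurement, the same holds whenever two of the indicators share a substantial cause in the measurement model. This yields a soundness guarantee for the FOFC algorithm that does not assume faithfulness.

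## 1. INTRODUCTION

A researcher who finds that several test items fit a 1-factor model would like to conclude that some variable in the world causes the responses. Causal clustering makes this inference systematic. BuildPureClusters [10] and the faster FindOneFactorClusters (FOFC) of Kummerfeld and Ramsey [7] search for indicators whose tetrad differences vanish. The tetrad representation and trek separation theorems [12, 13] then supply the latent variable. Building on [11], Kummerfeld and Ramsey allow nonlinear relations among the latents. Recent work develops further constraints for nonlinear models [8, 17].

These results concern exact constraints. They also rely on faithfulness, the assumption that a constraint holds only when the graph entails it. Faithfulness is defended on the ground that randomly chosen parameters satisfy it with probability one. Data can only show that a difference is small, however, and near violations of faithfulness can be common [15]. Weaker forms of the assumption have been studied for edges among observed variables [4].

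For measurement models there is a classical warning. Thomson [14, 1] showed that many small causes can imitate one factor, and the mutualism model [16] does so through feedback. Both accounts rely on coefficients that are predominantly positive.

This paper asks when small tetrad differences indicate a real common cause if the coefficients are drawn independently at random. There are two main results.

- **Nonlinear latents can produce a phantom factor** (Theorem 3). We use the quadratic mechanisms of the nonlinear simulations in [7], with standard normal coefficients on a wide layered graph. A factor emerges although the coefficients have no preferred sign and no variable is an appreciable common cause.
- **Linear models of comparable depth with mean-zero coefficients rarely do so, however large they are** (Theorem 7). If the coefficients have nonzero means, the bounds degrade only polynomially in the size of those means. With arbitrary latents and linear measurement, a phantom is likely only when no two indicators share a substantial cause in the measurement model.

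Our proofs borrow three ideas. The layerwise covariance recursion comes from the theory of random neural networks [9], where lognormal fluctuations are also familiar [3]. Anti-concentration of polynomials is due to Carbery and Wright [2]. Comparing a polynomial with its derivatives follows Kane [6].

### 1.1 Structural Equation Models

Our structural equation models have two sources of randomness. The coefficients are drawn once, and they determine a population. The errors are drawn again for each individual. Variances and correlations $\rho_{uv}$ always refer to the population, with the coefficients held fixed. The probabilities in Theorems 3, 7 and 8 refer to the coefficients.

The *effect* of a variable $u$ on an indicator $X$ is the root mean square change in $X$ when $u$ is set to zero and all errors are kept, divided by the standard deviation of $X$. In a centered linear model this is the absolute standardized total effect.

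### 1.2 Approximate 1-Factor Measurement Models

For a list $Q$ of four variables, labeled 1 to 4, let $\mathrm{tet}(Q)$ be the largest absolute difference among
$$\rho_{12}\rho_{34},\qquad \rho_{13}\rho_{24},\qquad \rho_{14}\rho_{23}.$$
For any variable $u$, put
$$z^u_{ij}=\rho_{ij}-\rho_{iu}\rho_{ju},\qquad \mathrm{res}_u(Q)=\max_{i\ne j\in Q}|z^u_{ij}|.$$
Thus $\mathrm{res}_u(Q)$ measures how far $u$ is from screening off the members of $Q$ from each other, in the sense of partial covariance.

Always $\mathrm{tet}(Q)\le4\,\mathrm{res}_u(Q)$. Causal clustering needs a converse in which $u$ is a variable of the true model.

## 2. GAUSSIAN POLYNOMIALS

We use two known inequalities. The first is from [2], and the second is Gaussian hypercontractivity [5].

THEOREM 1. *Let $f$ be a real polynomial of degree at most $n$ in a Gaussian vector of any dimension and any mean, with $f$ not almost surely zero.*

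1. *$\Pr(|f|\le\beta\,\mathbb E|f|)\le Cn\beta^{1/n}$ for all $\beta>0$, where $C$ is absolute.*
2. *$(\mathbb E|f|^q)^{1/q}\le(q-1)^{n/2}(\mathbb Ef^2)^{1/2}$ for all $q\ge2$.*

For a polynomial $f$ with values in a Hilbert space, let $\|f\|^2=\mathbb E|f(g)|^2$ with $g\sim N(0,I)$. Tensors carry the Hilbert–Schmidt norm.

LEMMA 2 (TYPICAL VALUES). *Let $f$ have degree at most 4, and let $\xi\sim N(\mu,I)$. Except with probability $C(1+|\mu|)M^{-1/4}$,*
$$|f(\xi)|\ge\|f\|/M\qquad\text{and}\qquad|\nabla^jf(\xi)|\le M\|f\|\quad(0\le j\le4).$$

PROOF. The Hermite expansion gives $\|\nabla^jf\|\le2^j\|f\|$. By Taylor's formula, translation by $\pm\mu$ therefore multiplies $\|\cdot\|$ by at most $C(1+|\mu|)^4$. Apply Theorem 1(1) to $|f|^2$, and Markov's inequality to each $|\nabla^jf|^2$. □

We also use the following *product inequality*. For polynomials of bounded degree in a bounded number of variables, the largest absolute coefficient of $fg$ is at least a constant times the product of those of $f$ and $g$. This follows by compactness.

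## 3. PHANTOM FACTORS

### 3.1 Definitions and Assumptions

Fix integers $p\ge4$ and $J\ge0$. The *quadratic network* has latent layers $0,\dots,D$. Layer $t<D$ has $N_t=4^{\max(J-t,0)}N$ variables, and layer $D$ has $p$ variables. In layer 0, $L_v=\epsilon_v$. For $v$ in layer $t+1$,
$$L_v=\sum_{u\text{ in layer }t}\left(b_{uv}L_u+b'_{uv}L_u^2\right)+\epsilon_v .$$
Each $L_i$ in layer $D$ has one indicator $X_i=b_iL_i+\epsilon'_i$. All coefficients and errors are independent standard normals. The measurement model is therefore pure and linear, and no two indicators have the same parent. Put
$$\alpha=2^{D-J}/\sqrt N .$$

The mechanism is as follows. Individuals differ slightly, by chance, in the total activity of the early layers. Each squaring doubles this difference on a logarithmic scale, while other similarities between individuals stay small. After about $\frac12\log_2N$ layers, total activity has become a common factor.

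### 3.2 Theorem and Proof

THEOREM 3 (PHANTOM FACTOR). *There is an absolute $\alpha_0>0$ with the following property. Fix $p$, $J$ and $\gamma>0$. There is a $C$ such that, for all large $N$ and every $D$ with $N^{-1/100}\le\alpha\le\alpha_0$, the following hold with probability at least $1-\gamma$.*

*(a) For distinct indicators,*
$$|\rho_{ij}-\lambda_i\lambda_j|\le N^{-2/5},\qquad\lambda_i=\frac{g_i}{\sqrt{g_i^2+\vartheta}},$$
*where the $g_i$ are independent standard normals and $1/C\le\vartheta\alpha^2\le C$. If $\alpha\ge\alpha_0/2$ and $J$ is large enough in terms of $\gamma$, then $\vartheta\le2$.*

*(b) Every latent outside layer $D$ has effect at most $N^{-1/9}$ on every indicator.*

*(c) Every variable other than $X_i$ and $L_i$ has absolute correlation at most $C\alpha^2\log N$ with $X_i$.*

PROOF. Constants may depend on $p,J,\gamma$. The symbols $\mathbb P$ and $\mathbb E$ average over both coefficients and errors, while $E$, Var and Cov average over errors only. We discard finitely many sets of coefficients, each of probability a small fraction of $\gamma$.

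Call an event *overwhelming* if it fails with probability $O(N^{-A})$ for every $A$. Put $\delta=N^{-0.49}$. By Theorem 1(2), an average of $N_t$ independent copies of a Gaussian polynomial of bounded degree is overwhelmingly within $\delta$ times that polynomial's standard deviation of its mean.

*Step 1: total activity.* For $1\le t\le D$ let
$$V_t=1+\sum_{u\text{ in layer }t-1}(L_u^2+L_u^4).$$
Put $Y_v=L_v$ in layer 0 and $Y_v=L_v/\sqrt{V_t}$ in layer $t\ge1$. Under $\mathbb P$ all the $Y_v$ are independent standard normals. With sums taken over layer $t\ge1$,
$$V_{t+1}=V_t^2\sum Y_v^4+V_t\sum Y_v^2+1.$$
Define $v_1=4N_0$, $v_{t+1}=3N_tv_t^2$ and $R_t=\sqrt{V_t/v_t}$. Define the independent variables
$$S_0=R_1^2,\qquad S_t=\frac1{3N_t}\sum\Big(Y_v^4+\frac{Y_v^2+1}N\Big).$$
Then
$$R_t^4\,\frac{\sum Y_v^4}{3N_t}\le R_{t+1}^2\le\max(1,R_t^4)\,S_t.\tag{1}$$
Overwhelmingly $V_t\ge N$ for all $t$, and
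$$\log R_{t+1}^2=2\log R_t^2+\log S_t+O(1/N).\tag{2}$$

We claim that
$$\mathbb ER_t^8=O(1),\qquad\mathbb E(R_t^2-1)^2=O(4^{t-D}\alpha^2).\tag{3}$$
Let $h(x)=\min(x,2\sqrt x)$. For nonnegative numbers, $\log\sum x_v\le\sum h(x_v)-1$. This is clear if all $x_v\le4$. Otherwise let $A$ be the sum of the terms that are at most 4, and let $B>2$ be the sum of the square roots of the others. Then $\log\sum x_v\le\log(A+B^2)\le A+2B-2$.

Each $S_j$ is a sum of $N_j$ independent terms $0\le x_v\le C'(1+Y_v^4)/N_j$, with $C'$ absolute, and $1\le\mathbb ES_j\le1+1/N$. Suppose $1\le\theta\le c'\sqrt{N_j}$ for a small absolute $c'$. Then $\theta h(x_v)\le(1+Y_v^2)/4$, so
$$\mathbb Ee^{\theta h(x_v)}\le1+\theta\,\mathbb Ex_v+O(\theta^2/N_j^2).$$
Hence $1\le\mathbb ES_j^\theta\le\exp O(\theta^2/N)$. If $2\theta$ is in the same range, it follows that $\mathbb E(S_j^\theta-1)^2=O(\theta^2/N)$, and therefore
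$$\mathbb E\max(1,S_j)^\theta\le1+O(\theta/\sqrt N).$$

By (1), $R_t^2\le U_t:=\prod_{j<t}\max(1,S_j)^{2^{t-1-j}}$. Since $2^{D-j}\le\alpha\sqrt{N_j}$, choosing $\alpha_0\le c'/4$ gives $\mathbb EU_t^4=O(1)$. This is the first bound in (3).

For the second, use $R_t^2-1\le U_t\log U_t$, where $\log U_t$ has $L^4$ norm $O(2^t/\sqrt N)$. The lower bound in (1) gives $1-R_t^2\le\sum_{j<t}2^{t-1-j}(1-\bar S_j)_+$, where $\bar S_0=S_0$ and $\bar S_j=\sum Y_v^4/(3N_j)$. This sum has $L^2$ norm $O(2^t/\sqrt N)$, which proves (3).

By (2), $\max_t|\log R_t|$ is bounded in probability. Together with (3) and Markov's inequality, this lets us assume that
$$\operatorname{Var}R_t=O(\alpha^2)\quad\text{and}\quad ER_t^2\asymp1\qquad\text{for all }t.\tag{4}$$

*Step 2: two individuals.* Run the network a second time with the same coefficients and independent errors, and mark this run by primes. Given the earlier layers of both runs, the pairs $(Y_v,Y'_v)$ in layer $t$ are independent and Gaussian with a common correlation $C_t$.

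Since $\mathbb E[Y_v^2Y_v'^2\mid C_t]=1+2C_t^2$, overwhelmingly
$$C_1=\tfrac14+O(\delta),\qquad C_{t+1}=\tfrac13(1+2C_t^2)+O(\delta).\tag{5}$$
Let $c_t$ be the sequence obtained by dropping the error terms. It increases from $1/4$ to $1/2$. The recursion is a contraction on $[0,0.6]$, so overwhelmingly $C_t=c_t+O(\delta)$ for all $t$.

By (2), up to an error tending to zero in probability,
$$\frac{\log R_D^2-\log R_D'^2}{\alpha}=\sum_{t<D}2^{-1-\max(t-J,0)}\sqrt{N_t}\,(S_t-S'_t).$$
Given the earlier layers, $\sqrt{N_t}(S_t-S'_t)$ is a normalized sum of independent centered terms. Its variance is bounded. For each fixed $t$ the variance converges to a limit, and these limits are bounded below because $c_t\le1/2$.

Apply the central limit theorem successively to finitely many layers, and bound the remaining sum in $L^2$. The display converges in law to a centered normal whose variance is at least an absolute constant times $J+1$. Hence $|R_D-R'_D|/\alpha$ is bounded away from zero in probability. As $\operatorname{Var}R_D=\frac12E(R_D-R'_D)^2$, we may assume that
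$$\operatorname{Var}R_D\asymp\alpha^2.\tag{6}$$

If $\alpha\ge\alpha_0/2$ and $J$ is large, then $\mathbb P(|\log(R_D/R'_D)|\le7)$ is as small as we like. Writing $m=ER_D$, we may then assume that $R_D\in[m/10,100m]$ for at most a fraction $10^{-3}$ of the population. Values above $100m$ thus contribute at least $0.8m$ to the mean, and
$$ER_D^2\ge80m^2.\tag{7}$$

*Step 3: proof of (a).* Regard variables as vectors in $L^2$ of the errors. Given the coefficients of the earlier layers, the vectors $(L_v-\epsilon_v)/\sqrt{v_t}$ in layer $t$ are independent centered Gaussian vectors. Their covariance operator has kernel $R_tR'_tC_t$. It therefore equals
$$c_tR_t\otimes R_t+\Gamma_t,\qquad\mathbb E|\Gamma_t|^2=\mathbb E\big[R_t^2R_t'^2(C_t-c_t)^2\big]=O(\delta^2).\tag{8}$$
We may assume that $|\Gamma_t|\le N^{-0.48}$ for all $t$.

Project out the constant functions. The projected operator has top eigenvalue
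$$\phi_t=c_t\operatorname{Var}R_t+O(N^{-0.48}),$$
with a unit eigenvector $e_t$. Its top component is a best rank-one approximation, so the remainder has Hilbert–Schmidt norm at most $N^{-0.48}$. The unprojected trace is $ER_t^2-1/v_t$. Hence the remainder has trace
$$\psi_t=(1-c_t)ER_t^2+O(N^{-0.48})\asymp1.$$

Up to $O(N^{-1/2})$, the centered vector $L_v/\sqrt{v_t}$ is $\sqrt{\phi_t}\,g_ve_t+G_v$. Here the $g_v$ are independent standard normals, and the $G_v$ are independent Gaussian vectors orthogonal to $e_t$. By Theorem 1(2), overwhelmingly
$$|G_v|^2=\psi_t+O(N^{-0.47}),\qquad\langle G_v,G_w\rangle=O(N^{-0.47})\quad(v\ne w).$$
In particular, $\operatorname{Var}L_v/v_t$ is bounded below for all $v$.

The measurement errors $\epsilon'_i$ are negligible beside $b_iL_i$. After absorbing the sign of $b_i$ into $g_i$, we obtain the formula in (a) with $\vartheta=\psi_D/\phi_D$. The bounds on $\vartheta$ follow from (4), (6), (7) and $c_D\to1/2$.

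*Step 4: proof of (b).* Compare the network with a run that has the same errors but has $L_w$ set to zero. Mark this run by a superscript $w$, and let $w$ lie in layer $s<D$. Later layers are again conditionally Gaussian across the two runs, with a correlation that we again call $C_t$.

Overwhelmingly, $1-C_{s+1}$ and $\log(R_{s+1}/R^w_{s+1})$ are $O(N^{-0.99})$. The recursion in (5) still holds, and it gives
$$1-C_{t+1}\le\tfrac43(1-C_t)+O(\delta).$$
Since $(4/3)^D=O(N^{0.208})$, we have $1-C_t=O(N^{-0.28})$.

Now $S_t-S_t^w$ is an average of centered terms with standard deviation $O(\sqrt{1-C_t})$. It is therefore overwhelmingly $O(N^{-0.63})$. By (2),
$$\log(R_D/R_D^w)=O(2^DN^{-0.63})=O(N^{-0.13}).$$
So overwhelmingly both $|R_D-R_D^w|$ and $|L_i-L_i^w|/\sqrt{v_D}$ are at most $N^{-1/8}R_D$.

The first bound in (3) also holds for the modified run. By Cauchy–Schwarz, the exceptional events contribute $O(N^{-A})$ to the mean squares of these two differences, even after summing over $w$. Markov's inequality, (4) and the variance bound of Step 3 now give (b). They also give
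$$E(R_D-R_D^w)^2\le N^{-2/9}\quad\text{for all }w.\tag{9}$$

*Step 5: proof of (c).* For indicators and for layer $D$, use Step 3. Otherwise let $w$ lie in layer $t<D$, and let $x_w$ be $L_w$ standardized.

The variable $R_D^w$ depends neither on $\epsilon_w$ nor on the coefficients entering $w$. If $t=0$, it is uncorrelated with $L_w$. If $t\ge1$, condition on all other coefficients. By (8), $\operatorname{Cov}(R_D^w,L_w/\sqrt{v_t})$ is then a centered normal with variance at most
$$\operatorname{Cov}(R_D^w,R_t)^2+|\Gamma_t|\operatorname{Var}R_D^w=O(\alpha^4).$$
A union bound and (9) give $\operatorname{Cov}(R_D,x_w)=O(\alpha^2\sqrt{\log N})$ for all $w$.

Finally, condition on the layers before $D$. Then $\operatorname{Cov}(L_i/\sqrt{v_D},x_w)$ is a centered normal with variance at most $\operatorname{Cov}(R_D,x_w)^2+|\Gamma_D|$. A second union bound proves (c). □

The theorem describes two regimes. When $\alpha$ is near $\alpha_0$ and $J$ is large, the loadings are of ordinary size and no variable is an appreciable common cause. When $\alpha$ is of order $(\log N)^{-2}$, the correlations are of order $\alpha^2$, and (c) shows that $\mathrm{res}_w(Q)$ is at least of that order for every variable $w$. No variable is then even a statistical substitute for the factor.

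In both regimes every quartet has $\mathrm{tet}(Q)\le4N^{-2/5}$. At any fixed tolerance, FOFC applied to the population correlations returns all $p$ indicators as one pure cluster once $N$ is large. This is compatible with the results of [7], which concern exact vanishing.

## 4. CORRECTNESS

We first prove a general theorem about quartets, and then derive the guarantee for FOFC.

### 4.1 Definitions and Assumptions

Let $\mathcal G$ be a finite directed acyclic graph whose longest directed path has $D$ edges. Any $p$ of its vertices form the set $\mathbf O$ of indicators.

The vertices without parents, called *sources*, may have any joint distribution. In particular they may be latents generated by a nonlinear or cyclic system, in which case effects are computed within $\mathcal G$. Every other vertex satisfies
$$X_v=\sum_{u\to v}s_{uv}\xi_{uv}X_u+\epsilon_v .$$
The errors are uncorrelated with each other and with the sources. Sources and errors are centered, have finite positive variances, and do not depend on the coefficients. The model is *fully linear* if the sources are also uncorrelated with each other.

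The scales $s_{uv}>0$ are arbitrary, and the $\xi_{uv}\sim N(\mu_{uv},1)$ are independent. The *bias* is $\kappa=(\sum\mu_{uv}^2)^{1/2}$. For $\gamma,\rho\in(0,1)$ put
$$K=\frac{2+p+D+\kappa}{\gamma\rho}.$$

A quartet of indicators is *eligible* if both of the following hold.

- Its six correlations are at least $\rho$ in absolute value.
- The model is fully linear, or some vertex has effect at least $\rho$ on two of its members.

*Levels and cuts.* In the proofs we give each indicator an error-free child with a standard normal coefficient, and we use these children as the indicators. This changes correlations only by signs. The new indicators have *level* $D+1$. The level of any other vertex is the length of the longest path ending at it. *Cut $t$* consists of the edges from levels below $t$ to levels at least $t$. A directed path crosses a cut at most once, so every variable is affine in the coefficients of any one cut.

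Variables are vectors in $L^2$, and $x_v=X_v/|X_v|$. Let $P_{uv}$ be the sum over directed paths from $u$ to $v$ of the products of their coefficients, with $P_{uu}=1$. Put $a_{uv}=P_{uv}|X_u|/|X_v|$, so that $|a_{uv}|$ is the effect.

*Conventions.* We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le K^CB$ with $C$ depending only on the exponent $c$ in Theorem 7. For polynomials in a bounded number of variables, such bounds are coefficientwise.

*Typicality* means Lemma 2 applied to the coefficients in a cut, or in part of a cut, with all other coefficients fixed. For cut $t$ we write $\|\cdot\|_t$ and $\mathbb E_t$ for the norm and mean under $N(0,I)$. We apply the lemma to at most $K^{O(1)}$ polynomials, so all applications hold together with probability at least $1-\gamma$. Lemma 4 justifies this count for polynomials indexed by vertices.

### 4.2 Theorems and Proofs

Given a threshold $\eta\gtrsim1$, call $u$ and $v$ *relevant* if $|a_{uv}a_{vi}|\ge\eta$ for some indicator $i$. We allow $u=v$. Only a bounded number of thresholds will be used.

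LEMMA 4 (SELECTION).

1. *For each indicator $i$, $\sum_{u,v}a_{uv}^2a_{vi}^2\lesssim1$, with a bound independent of $\eta$.*
2. *For each cut there is a list of $\lesssim1$ vertices, determined by the coefficients outside the cut, that contains all relevant vertices.*
3. *If $u$ and $v$ are relevant, then $|a_{uv}|\lesssim1$.*

PROOF. For $v$ of level at least $t$, expansion across cut $t$ gives
$$\sum_{\text{level}(u)=t-1}\|P_{uv}X_u\|_t^2\le\|X_v\|_t^2.\tag{10}$$
Take $v=i$ and apply typicality to both sides, treating the left side as one vector-valued polynomial. Summing over $t$ gives $\sum_ua_{ui}^2\lesssim1$. Next multiply (10) by $P_{vi}^2$, which does not depend on the cut, and sum over $v$. The same argument gives (1).

For (2), let $f=(f_{uv})$ with $f_{uv}=P_{uv}P_{vi}X_u$. This is affine on each cut. List the $n$ pairs with the largest $\|f_{uv}\|_t$. A Gaussian vector $Y$ satisfies $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. So the vector with entries $|f_{uv}|^2$, taken over the unlisted pairs, has norm at most $\sqrt{3/n}\,\|f\|_t^2$.

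By typicality and (1), every unlisted pair has $|f_{uv}|^2\lesssim n^{-1/2}|X_i|^2$, with a factor independent of $n$. Take $n$ to be a large power of $K$, and combine the lists over $i$.

By (2), typicality applies to all polynomials indexed by a bounded number of relevant vertices. Then (10) gives (3). □

The next lemma says that covariance requires vertices that substantially affect both indicators. Theorem 3 shows that this fails in quadratic networks.

LEMMA 5 (CANCELLATION). *Fix $t\ge0$ and indicators $i\ne j$. Let $v$ and $w$ range over levels at least $t$. Let $B_v$ be vectors that do not depend on the coefficients of edges leaving these levels, and put $W_w=\sum_vP_{vw}^2B_v$. Then*
$$\Big|\sum_vB_vP_{vi}P_{vj}\Big|\lesssim\Big(\sum_w|W_w|^2P_{wi}^2P_{wj}^2\Big)^{1/2}.$$

PROOF. Put
$$\pi_w=P_{wi}P_{wj},\qquad\bar\pi_w=\sum_{w\to v}s_{wv}^2\pi_v,\qquad\bar W_w=B_w+\sum_{v\to w}s_{vw}^2W_v.$$
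Each edge contributes equally to $\sum\bar W_w\pi_w$ and to $\sum W_w\bar\pi_w$. Therefore
$$\sum_vB_v\pi_v=\sum_w(\bar W_w-W_w)\pi_w+\sum_wW_w(\pi_w-\bar\pi_w).$$

Restrict the first sum on the right to one level. Give standard normal values to the $\xi$'s entering that level from levels at least $t$. The terms $W_w\pi_w$ are then independent, with means $\bar W_w\pi_w$. So the restricted sum has $\|\cdot\|$ at most $\|(W_w\pi_w)_w\|$.

The same holds for the second sum, using the coefficients leaving the level. Apply typicality and add over the levels. □

LEMMA 6 (STABLE FACTORIZATION). *There are absolute constants $c_0,C_0>0$ with the following property. Let $S_{kl}$, for $1\le k<l\le4$, be polynomials of degree at most 2 in $y_1,\dots,y_7$, each within $c_0$ of $(1+y_k)(1+y_l)$. Suppose that $S_{12}S_{34}$, $S_{13}S_{24}$ and $S_{14}S_{23}$ are within $\varepsilon$ of each other. Then there are affine functions $\Lambda_k$ with bounded coefficients such that each $S_{kl}$ is within $C_0\varepsilon$ of $\Lambda_k\Lambda_l$.*

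PROOF. Put $A_k=1+y_k$ and $\Phi(\Lambda)=(\Lambda_k\Lambda_l)_{k<l}$. Let $T(S)$ consist of the differences of the three products, so that $T\circ\Phi=0$. We show that the kernel of $dT$ at $\Phi(A)$ is the image of $d\Phi$ at $A$.

For $\dot S$ in the kernel, the three polynomials $\dot S_{kl}A_mA_n+\dot S_{mn}A_kA_l$ have a common value $H$. Use $A_1,\dots,A_4,y_5,y_6,y_7$ as coordinates. Each monomial of $H$ contains a pair from each of the three pairings, and hence three distinct $A_k$. So $H=\sum_kB_k\prod_{l\ne k}A_l$ with affine $B_k$.

Subtracting $d\Phi(B)$ reduces us to the case $H=0$. Then $\dot S_{kl}=c_{kl}A_kA_l$, where complementary pairs have opposite constants. Such constants have the form $c_{kl}=b_k+b_l$ with $\sum b_k=0$. Thus $\dot S=d\Phi((b_kA_k)_k)$.

Let $\Pi$ be the orthogonal projection onto this kernel. Then $\Pi\circ\Phi$ is a submersion at $A$. For $S$ near $\Phi(A)$ there is therefore a $\Lambda$ near $A$ with $\Pi(S-\Phi(\Lambda))=0$. Near $\Phi(A)$, the map $dT$ is bounded below on $\ker\Pi$. Since $T$ is quadratic, $T(S)$ equals $dT$ at the midpoint applied to $S-\Phi(\Lambda)$. The bound follows. □

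THEOREM 7 (REAL KEY LATENTS). *For every $c\in(0,1)$ there is a $C$ such that, in any model of Section 4.1, the following holds with probability at least $1-\gamma$. Every eligible quartet $Q$ has a vertex $u=u_Q$, possibly an indicator, with these properties.*

*(a) The effect of $u$ on two members of $Q$ is at least $K^{-C}$.*

*(b) $\mathrm{res}_u(Q)\le K^C\,\mathrm{tet}(Q)^c$.*

*(c) Let $I\subset Q$ be a triple. Let $w$ be an indicator outside $I$, or the vertex $u_{Q'}$ of an eligible quartet $Q'$. Then for all $k\in I$,*
$$|z^u_{kw}|\le K^C\big(\mathrm{tet}(Q)^c+\mathrm{tet}(I,w)\big).$$

PROOF. Let $Q=\{1,2,3,4\}$ and $\varepsilon=\mathrm{tet}(Q)$. For (b) and (c) we may assume that $\varepsilon$ is below any fixed negative power of $K$, since they are trivial otherwise.

Suppose a vector $h$ is added to the $\xi$'s of a cut. Keeping the original denominators, $x_k$ becomes $x_k+Z_kh$ for a linear map $Z_k$. By typicality $|Z_k|\lesssim1$. Put
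$$S_{kl}(h)=\langle x_k+Z_kh,\;x_l+Z_lh\rangle.$$

We use the following consequence of Lemma 2 repeatedly. If a typical polynomial has value $\tilde O(\delta)$ at $h=0$, then it is $\tilde O(\delta)$ on the span of any bounded number of directions of norm $\lesssim1$. The directions may depend on all the coefficients. In particular, the tetrad differences of the $S_{kl}$ are $\tilde O(\varepsilon)$ on every such span.

*Step 1: choice of the vertex.* Let $o_t$ be the maximum of $|a_{wi}a_{wj}|$ over distinct $i,j\in Q$ and vertices $w$ of level at least $t$. We claim that, for cut $t$,
$$\frac{|\mathbb E_t\langle X_i,X_j\rangle|}{|X_i||X_j|}+|Z_iZ_j^*|\lesssim\Big(\sum_{\text{level}(w)\ge t}a_{wi}^2a_{wj}^2\Big)^{1/2}\lesssim o_t^{1/2}.\tag{11}$$
Apply Lemma 5 twice, with
$$B_v=\operatorname{Var}\epsilon_v+\sum s_{uv}^2|X_u|^2\qquad\text{and}\qquad B_v=\sum s_{uv}^2X_u\otimes X_u,$$
where the sums run over cut edges entering $v$. In both cases $|W_w|\le\mathbb E_t|X_w|^2$. Jensen's inequality and typicality of $(|X_w|^2P_{wi}P_{wj})_w$ give the first bound. Lemma 4(1) gives the second.

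In a fully linear model, take $t=0$ in Lemma 5 and let $B_v$ be the error or source variances. This gives $\rho\lesssim o_0^{1/2}$. So $o_0\gtrsim1$ for every eligible quartet.

Let $\theta$ be a negative power of $K$, to be fixed in Step 2. Choose $\eta\gtrsim1$ so small that $o_0\ge\eta$, and that $o_t<\eta$ makes the left side of (11) at most $\theta$. Let $u_0$ be a vertex of highest level whose effects on some two members of $Q$ have product at least $\eta$. Label those members 1 and 2. By Lemma 4(1), $u_Q=u_0$ satisfies (a). Call cut $t$ *late* if $t>\text{level}(u_0)$.

*Step 2: factorization at late cuts.* As a function of the cut coefficients, $\langle X_k,X_l\rangle$ is a quadratic form plus a constant, and $Z_k^*x_l=Z_k^*Z_l\xi$. So at a late cut, typicality gives
$$\rho\lesssim\theta+|Z_k^*Z_l|\lesssim\theta+|Z_k^*x_l|.$$
For small $\theta$ this shows that $|Z_k^*x_l|\gtrsim1$. For each $k$ choose some $l\ne k$ and put
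$$h_k=\rho_{kl}\,\frac{Z_k^*x_l}{|Z_k^*x_l|^2}.$$
Then $|h_k|\lesssim1$ and $\langle Z_kh_k,x_l\rangle=\rho_{kl}$. By (11), $Z_mh_k=\tilde O(\theta)$ for $m\ne k$.

Consider the tetrad differences at $h=\sum y_kh_k$. Up to $\tilde O(\theta+\varepsilon)$, their $y_k$ coefficients give $\langle Z_kh_k,x_m\rangle=\rho_{km}$ for all $m\ne k$. Their $y_ky_m$ coefficients then give $\langle Z_kh_k,Z_mh_m\rangle=\rho_{km}$. Hence
$$S_{kl}/\rho_{kl}=(1+y_k)(1+y_l)+\tilde O(\theta+\varepsilon).\tag{12}$$
No implied factor in (11) or in this step so far depends on $\theta$. Fix $\theta$ so that the error in (12) is a sufficiently small absolute constant.

Let $\sigma=\pm1$ be the sign of $\rho_{12}\rho_{13}\rho_{23}$. Put $\lambda_1=|\rho_{12}\rho_{13}/\rho_{23}|^{1/2}$, and $\lambda_k=\sigma\rho_{1k}/\lambda_1$ for $k>1$. Then $\rho_{kl}=\sigma\lambda_k\lambda_l+\tilde O(\varepsilon)$.

Take any three further directions $h_5,h_6,h_7$ of norm $\lesssim1$. After they are shrunk by a power of $K$, Lemma 6 applies to $S_{kl}/(\sigma\lambda_k\lambda_l)$. Undoing the scaling, we obtain on the span of $h_1,\dots,h_7$
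$$S_{kl}=\sigma\Lambda_k\Lambda_l+\tilde O(\varepsilon).\tag{13}$$
The $\Lambda_k$ are affine with coefficients $\lesssim1$, and $|\Lambda_k(0)|\gtrsim1$.

*Step 3: rescaling one vertex.* Call $v$ a *candidate* if its level is at least that of $u_0$ and $|a_{v1}|,|a_{v2}|\gtrsim1$. Write
$$q_k=a_{vk},\qquad\ell_k=\rho_{vk},\qquad z_{kl}=z^v_{kl},\qquad r_v=\mathrm{res}_v(Q),\qquad\Delta_v=\varepsilon+\sqrt{\varepsilon r_v}.$$

The vector $(P_{vk})_{k\in Q}$ is a linear function of the $\xi$'s leaving $v$. Let $h^v$ be the projection of those $\xi$'s onto the row space of this function. That space has dimension at most 4, so $|h^v|\lesssim1$ by typicality.

The perturbation $\tau h^v$ lies in the late cut $\text{level}(v)+1$. It changes $x_k$ by $\tau q_kx_v$. Taking $h_7=h^v$ in (13) and restricting to this direction, we get
$$z_{kl}+(\ell_k+\tau q_k)(\ell_l+\tau q_l)=\sigma(\lambda_k+\tau m_k)(\lambda_l+\tau m_l)+\tilde O(\varepsilon),\tag{14}$$
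where now $\lambda_k=\Lambda_k(0)$. For $k=1,2$ put $\beta_k=m_k/q_k$, and define
$$d=\beta_1-\beta_2,\qquad F=q_2z_{13}+q_1z_{23},\qquad G=\rho_{12}\ell_3^2-\rho_{13}\rho_{23}.$$
We claim that any factorization (14) satisfies
$$|d|+|F|+|G|\lesssim\Delta_v,\qquad r_v\lesssim|z_{13}|+\varepsilon.\tag{15}$$

The $\tau^2$ coefficients give $\sigma\beta_1\beta_2=1+\tilde O(\varepsilon)$. For $k=3,4$ they also show that $m_k$ is within $\tilde O(\varepsilon)$ of both $\beta_1q_k$ and $\beta_2q_k$. So $dq_k=\tilde O(\varepsilon)$ for these $k$.

Put $\lambda'_k=\sigma\beta_1\lambda_k$, $n_k=\ell_k-\lambda'_k$ and $n=\max|n_k|$. Put $\nu_1=n_1/q_1$ and $\nu_2=n_2/q_2$. For $k=3,4$, the $\tau$ coefficients of the pairs $(1,2)$, $(1,k)$ and $(2,k)$ give
$$\nu_1+\nu_2=\tilde O(|d|+\varepsilon),\qquad n_k+q_k\nu_1=\tilde O(\varepsilon),\qquad n_k+q_k\nu_2=-\sigma d\lambda_k+\tilde O(\varepsilon).$$
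Subtract the last two relations and multiply by $d$. This yields $d^2\lesssim\varepsilon n+\varepsilon|d|$, so
$$|d|\lesssim\Delta':=\varepsilon+\sqrt{\varepsilon n}.$$

Both $q_k(\nu_1-\nu_2)$ and $\nu_1+\nu_2$ are now $\tilde O(\Delta')$. Hence $n_3,n_4=\tilde O(\Delta')$. Also $\rho_{kl}=\lambda'_k\lambda'_l+\tilde O(\Delta')$ for all $k\ne l$, and therefore
$$z_{k3}=-n_k\lambda'_3+\tilde O(\Delta')\qquad(k=1,2).$$
It follows that $F,G=\tilde O(\Delta')$, that $r_v\lesssim n+\Delta'$, and that $n\lesssim|z_{13}|+\Delta'$. Absorbing the square root in the last bound gives $n\lesssim|z_{13}|+\varepsilon$. So $\Delta'\lesssim\Delta_v$, and (15) follows.

*Step 4: a second cut.* We show that for every candidate $u$ there is a candidate $v$ with
$$r_u\lesssim\varepsilon+\sqrt{\varepsilon r_v}.\tag{16}$$

In this step $q_k,\ell_k,z_{kl},F,G$ belong to $u$. A cut $t>\text{level}(u)$ leaves $X_u$ fixed, so all of these are polynomials in $h$. For $k=1,2$, $P_{uk}$ is linear in the cut coefficients. By typicality, the gradient $g_k$ of $q_k$ therefore satisfies $1\lesssim|g_k|\lesssim1$.

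Apply Lemma 5 with $B_v=\sum s_{xv}^2P_{ux}^2$, summed over cut edges $x\to v$. Here $W_w=\mathbb E_tP_{uw}^2$. Arguing as for (11), we get
$$|\langle g_1,g_2\rangle|\lesssim\max_{\text{level}(v)\ge t}|a_{uv}^2a_{v1}a_{v2}|^{1/2}.$$
Choose $\eta'\gtrsim1$ with $\eta'\le|a_{u1}a_{u2}|$. Take it so small that $|\langle g_1,g_2\rangle|\le|g_1||g_2|/2$ whenever every $|a_{uv}^2a_{v1}a_{v2}|$ in this maximum is below $\eta'$.

Let $v$ have highest level subject to $|a_{uv}^2a_{v1}a_{v2}|\ge\eta'$. By Lemma 4(1), $v$ is relevant and $|a_{uv}|\gtrsim1$. By Lemma 4(3), $v$ is a candidate.

Work at cut $\text{level}(v)+1$. Let $h_5,h_6$ be the basis dual to $g_1,g_2$ in their span, and let $h_7=h^v$. On the span of these three directions, $(q_1,q_2,y_7)$ are affine coordinates. The change of coordinates and its inverse have coefficients $\lesssim1$.

By (15) and typicality, $F$ and $G$ are $\tilde O(\Delta_u)$ on this span. By (13),
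$$G=\sigma\Lambda_1\Lambda_2(\ell_3^2-\sigma\Lambda_3^2)+\tilde O(\varepsilon).$$
The product inequality gives $\ell_3^2-\sigma\Lambda_3^2=\tilde O(\Delta_u)$, which forces $\sigma=1$. It then gives $\ell_3=\Lambda_3+\tilde O(\Delta_u)$, after changing the sign of all the $\Lambda_k$ if necessary.

Put $e_k=\Lambda_k-\ell_k$ for $k=1,2$. Then $z_{k3}=\Lambda_3e_k+\tilde O(\Delta_u)$, so the bound on $F$ implies
$$q_2e_1+q_1e_2=\tilde O(\Delta_u).$$
Compare coefficients in the coordinates $(q_1,q_2,y_7)$. For some number $\nu$,
$$e_1=\nu q_1+\tilde O(\Delta_u),\qquad e_2=-\nu q_2+\tilde O(\Delta_u).$$

Along $h^v$, the slopes of $\Lambda_k$, $\ell_k$ and $q_k$ are $\beta_ka_{vk}$, $\rho_{uv}a_{vk}$ and $a_{uv}a_{vk}$, where the $\beta_k$ belong to $v$. Thus
$$\beta_1-\rho_{uv}=\nu a_{uv}+\tilde O(\Delta_u),\qquad\beta_2-\rho_{uv}=-\nu a_{uv}+\tilde O(\Delta_u).$$
Subtract, and use (15) for $v$. This gives $\nu=\tilde O(\Delta_u+\Delta_v)$, and the same bound follows for $z_{13}$. Then (15) for $u$ gives $r_u\lesssim\Delta_u+\Delta_v$. Absorbing $\sqrt{\varepsilon r_u}$ proves (16).

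Apply (16) $j$ times starting from $u_0$, and bound the last residual by 1. We obtain $r_{u_0}\lesssim\varepsilon^{1-2^{-j}}$. Choosing $j$ with $1-2^{-j}\ge c$ proves (b).

*Step 5: proof of (c).* Let $u=u_0$ and $\delta=\varepsilon^c+\mathrm{tet}(I,w)$, which we may assume is small. Write $I=\{i,j,k\}$ with $i\in\{1,2\}$. By (b), $|\ell_k|\gtrsim1$, and the tetrad difference $\rho_{jk}\rho_{iw}-\rho_{ik}\rho_{jw}$ gives
$$\ell_jz_{iw}-\ell_iz_{jw}=\tilde O(\delta).$$

The vertex $w$ is relevant. By typicality, this bound therefore holds on the span of $h_1,\dots,h_4,h^u$ in cut $\text{level}(u)+1$. Moving along $h^u$ changes every variable by a multiple of $x_u$, so it fixes the $z$'s. Hence also
$$q_jz_{iw}-q_iz_{jw}=\tilde O(\delta)$$
as a polynomial in $y_1,\dots,y_4$, where $q_i$ and $q_j$ are the constants $a_{ui}$ and $a_{uj}$.

Put $H=q_i\ell_j-q_j\ell_i$. Eliminating $z_{jw}$ gives $Hz_{iw}=\tilde O(\delta)$. By (b) and typicality,
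$$\ell_kH=q_iS_{jk}-q_jS_{ik}+\tilde O(\delta).$$
By (12), the right side has a coefficient of size $\gtrsim1$. So $H$ does too. The product inequality gives $z_{iw}=\tilde O(\delta)$, and then $z_{jw}=\tilde O(\delta)$. Exchange $j$ and $k$ to finish. □

The exponent in (b) cannot exceed 1, because $\mathrm{tet}(Q)\le4\,\mathrm{res}_u(Q)$. The bound is uniform in the graph and the scales. It therefore also covers mixtures of these models, including centered Laplace, Student and spike-and-slab coefficients.

A polynomial dependence on the bias is necessary, as a version of Thomson's example shows. Give four indicators unit errors and $N$ common independent unit sources, with coefficients $\xi/\sqrt N$ and $\xi\sim N(1,1)$. Then $D=1$ and $\kappa=2\sqrt N$. The correlations tend to $1/3$, and the tetrad differences are $O(1/\kappa)$ in probability. Yet every vertex leaves a residual of at least $2/9-o(1)$.

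We now return to FOFC. Take its growth parameter *GPar* to be 1, and let its test accept a quartet when the sample value of tet is at most $\varepsilon_0$. Every quartet with at least three members in an output cluster has then been accepted, and the output clusters are disjoint [7]. Call a cluster *eligible* if it contains three members of an eligible quartet.

THEOREM 8 (FOFC IS SOUND WITHOUT FAITHFULNESS). *For every $c\in(0,1)$ there is a $C$ such that, in any model of Section 4.1, the following holds with probability at least $1-\gamma$. Suppose all sample correlations are within $e$ of their population values, and put $\delta=K^C(\varepsilon_0+4e)^c$. Then every eligible output cluster $\mathbf M$ has a vertex $u$ with*
$$|\rho_{ij}-\rho_{iu}\rho_{ju}|\le\delta\qquad(i\in\mathbf M,\ j\in\mathbf O\setminus\{i\}).$$
*For two such clusters $\mathbf M$ and $\mathbf M'$, with vertices $u$ and $u'$,*
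$$|\rho_{ij}-\rho_{iu}\rho_{uu'}\rho_{ju'}|\le\delta\qquad(i\in\mathbf M,\ j\in\mathbf M').$$

PROOF. Accepted quartets have $\mathrm{tet}\le\varepsilon_0+4e$. Write $\approx$ for equality up to $\tilde O((\varepsilon_0+4e)^c)$, which we may assume is small.

Choose an eligible quartet $Q$ containing a triple $I\subseteq\mathbf M$, and let $u=u_Q$. Theorem 7(b) and (c) give the first claim when $i$ or $j$ lies in $I$. Otherwise take distinct $k,l\in I$. The quartet $\{i,j,k,l\}$ was accepted, so $\rho_{ij}\rho_{kl}\approx\rho_{ik}\rho_{jl}$. The claim follows from the cases already proved.

For the second claim, take $j_0$ in the chosen triple of $\mathbf M'$, so that $|\rho_{j_0u'}|\gtrsim1$. For $k\in I$,
$$\rho_{ku}\rho_{j_0u}\approx\rho_{kj_0}\approx\rho_{ku'}\rho_{j_0u'}.$$
Thus $(\rho_{ku'})_{k\in I}$ is nearly proportional to $(\rho_{ku})_{k\in I}$, and $\mathrm{tet}(I,u')\approx0$. Theorem 7(c) gives $\rho_{ku'}\approx\rho_{ku}\rho_{uu'}$.

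The display also holds with any $j\in\mathbf M'$ in place of $j_0$. It now yields $\rho_{ju}\approx\rho_{uu'}\rho_{ju'}$. Substitute this in the first claim. □

For Gaussian data and $n$ samples, $e$ is of order $\sqrt{(\log p)/n}$ with high probability. Take $\varepsilon_0=4e$, so that every exactly vanishing quartet is accepted. The loadings and factor correlations of eligible clusters are then those of actual variables, up to signs and an error of order $K^{O(1)}n^{-c/2}$. This requires no bound on the number of latents and no assumption that any cluster is exactly pure.

## 5. FUTURE WORK

We do not know whether the dependence on depth can be removed from Theorem 7. Its proof uses cuts, so feedback within the linear part of the model needs a different argument. The same is true of clusters with several factors.

Theorem 3 treats one family of mechanisms, in a limited range of depths and for very wide networks. It would be useful to learn which other nonlinearities produce phantom factors, and at what widths they become visible in data.
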